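# Robust Tensor Ring Completion from a Number of Entries Nearly Linear in the Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust tensor ring completion asks for a tensor of low ring rank, given a random subset of its entries of which some are wrong. The existing guarantee needs a small corruption rate and a number of entries exponential in the order $d$. We prove that $O(d\log^2d)$ entries suffice at every corruption rate below $1/2$, when the mode sizes and the rank are bounded and the cores are random or randomly perturbed. The sample size is optimal up to the logarithmic factor, and the corruption threshold is optimal for adversarial outliers. If the outlier values are independent of the cores, the running time is $d^{O(\log d)}$ per digit of accuracy.

**Index Terms**—Robust tensor ring completion, sample complexity, products of random matrices, additive models

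## I. INTRODUCTION

Measured data often have missing entries and gross errors at the same time. For an incoherent low-rank matrix, minimizing a nuclear norm plus an $\ell_1$ norm repairs both defects, even when a constant fraction of the observations is wrong [1], [2].

Huang, Liu and Zhu [3] carried this approach over to the tensor ring (TR) format [4] by applying nuclear norms to balanced unfoldings. Consider a tensor of order $d$ with $N$ entries, TR-rank $[r,\dots,r]$ and incoherence $\mu$. Their theorem asks for a sufficiently small corruption rate and about
$$\mu r^2\,\bar n\,(d\log \bar n)^2$$
observations, where $\bar n\ge\sqrt N$ is the longer side of an unfolding. TR models are commonly used at high order with small modes. For example, [3] reshapes an image into a $4\times\cdots\times4\times3$ array. In this regime the tensor has $O(d)$ parameters, while the bound is exponential in $d$.

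Sharper matrix results cannot close this gap, since every row and column of an unfolding must be sampled. This applies also to the recent optimal completion bounds [5], [6]. For uncorrupted tensor trains, the global guarantee for Riemannian optimization again uses at least about $\sqrt N$ entries [7], and the guarantee in [8] is local. Generic tensors of low CP rank are identifiable from few entries [9], but that result concerns fixed order and gives no fast algorithm. The closest precedent is the work of Gomez-Leos and López [10]. They complete uncorrupted rank-one tensors from polynomially many entries in $d$, by solving separately for log-magnitudes and signs.

This paper makes two contributions.

1) For bounded mode sizes and rank, we reduce the sample size of robust TR completion from $2^{\Omega(d)}$ to $O(d\log^2d)$ and allow every corruption rate below $1/2$.

2) We give an algorithm that attains these bounds without forming the tensor. Its main component fits a nonlinear additive model to corrupted data, to any inverse polynomial accuracy, from nearly linearly many samples.

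Several ingredients come from earlier work. The separation of magnitudes and signs appears in [10]. The local formula for log-magnitudes is a cyclic form of the avalanche principle of Goldstein and Schlag [11]. Singular value gaps for noisy nonstationary products are studied in [12], [13], and we prove the version we need by Furstenberg's unitary representation method [14], [15]. Cores are read off by a cross formula as in [16]. Absolute loss is used against randomly placed outliers in [17].

Section II fixes the model, Section III states the guarantee, Section IV gives the algorithms, and Section V concludes. The proofs are in the appendices.

## II. NOTATIONS AND PRELIMINARIES

### A. Notations for tensor rings

Sites $k$ are numbered modulo $d$. Site $k$ has $n_k$ letters, where $2\le n_k\le n$, and $N=\prod_k n_k$. A family of cores $H$ consists of one $r\times r$ slice $H_k[a]$ for each site $k$ and letter $a$. For an index $j=(j_1,\dots,j_d)$, put
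$$\mathcal X_H(j)=\operatorname{tr}(H_1[j_1]\cdots H_d[j_d]),\qquad f_j(H)=\log|\mathcal X_H(j)|.$$

An *arc* $I$ is a run of between $1$ and $d$ consecutive sites. With $j$ understood, $H_I$ is the ordered product of the slices along $I$. We write $[B]$ for the $(1,1)$ entry of $B$, and $\wedge^2B$ for its matrix of $2\times2$ minors. The norm $\|\cdot\|$ is the Euclidean norm of all entries, and $\mathrm D$ denotes a derivative in $H$. For functions of an index, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the uniform probability measure.

A *gauge transformation* is a map
$$H_k[a]\mapsto \chi_k(a)\,c_k\,E_k^{-1}H_k[a]E_{k+1},$$
with $\chi_k(a)=\pm1$, real $c_k\ne0$ and real invertible $E_k$. These maps form a group. Each multiplies the tensor by a constant and by the *sign pattern* $\chi(j)=\prod_k\chi_k(j_k)$, so it shifts all $f_j$ by the same amount.

### B. Preliminaries

The unknown tensor is $\mathcal X=\mathcal X_G$. We call the cores *$\kappa$-bounded* if their entries are independent and each has density at most $\kappa$ and second moment at most $\kappa$. The entries need not be centered or identically distributed. This covers uniform and Gaussian cores, as well as arbitrary bounded cores perturbed by Gaussian noise of any fixed positive variance.

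Each index enters the observed set $\Omega$ independently with probability $p$, and $m=pN$. Each observed index is corrupted independently with probability $\gamma$, and is otherwise *clean*. These choices are independent of $G$. We see $\mathcal T(j)=\mathcal X(j)$ at clean indices and $\mathcal T(j)=\mathcal X(j)+\mathcal S(j)$ at corrupted ones.

Set $\xi_j=1,-1,0$ for clean, corrupted and unobserved indices, respectively. Then $\mathbb E\xi_j=p\beta$, where $\beta=1-2\gamma$.

## III. SAMPLING FOR ROBUST COMPLETION OF HIGH-ORDER TENSOR RINGS

**Theorem 1** (Robust TR completion, nearly linear sampling). *Fix $n,r,\kappa$ and $\gamma<1/2$. There is a constant $C$ with the following property. Let $d\ge2$, let $G$ be $\kappa$-bounded, and suppose that*
$$m\ge Cd\log^2d.$$
*Then there is an event of probability at least $1-Cd^{-3}$ on which, for every $\varepsilon\in(0,1/2)$, Algorithm 2 returns rank-$r$ cores $\hat G$ with*
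$$|\mathcal X_{\hat G}(j)-\mathcal X(j)|\le\varepsilon|\mathcal X(j)|\quad\text{for all }j,$$
*except with probability $d^{-3}$ over its own random choices. This holds in both of the following cases.*

*(i) $\mathcal S$ is independent of $G$, for instance an arbitrary fixed tensor. After the input is read, the time is $d^{C\log d}\log(1/\varepsilon)$.*

*(ii) $\mathcal S$ is chosen by an adversary who knows $G$ and $\xi$. The time increases by at most $2^{nd}d^C$, which is polynomial in $N$.*

Neither the sample size nor the event depends on $\varepsilon$, so the observations determine $\mathcal X$ and the observed errors exactly. No relation between $r$ and $n_k$ is assumed, so supercritical rings are included.

*Sharpness.* Multiplying one chosen slice at each site $k$ by $e^{\tau_k}$ changes $\log|\mathcal X|$ by an injective linear function of $\tau\in\mathbb R^d$. With fewer than $d$ observations, some $\tau\ne0$ is invisible. At $\gamma=1/2$, the tensor $\mathcal X$ with corrupted values $-\mathcal X$ cannot be told apart from $-\mathcal X$ with corrupted values $\mathcal X$.

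The extra time in (ii) reflects a known hard problem. Take $n_k=2$, draw Gaussian cores $G$, and multiply entries of $\mathcal X_G$ by noisy values of an unknown parity $\chi$. This is an instance of (ii) for $\chi\mathcal X_G$, whose cores are again Gaussian. A quasi-polynomial algorithm for (ii) would therefore learn parity with noise [18] in quasi-polynomial time.

*Scope.* Theorem 1 improves on [3] for growing order. It assumes equal ranks and cores with densities, its constants are not explicit, and its failure probability is polynomial in $1/d$. It makes no claim when $n$ or $r$ grows.

## IV. COMPLETION METHOD

We discard observations at random, if necessary, so that $m=Cd\log^2d$. Any quantity that is undefined during a run is set to zero.

### A. Algorithm for chain models

Let $A$ be a positive integer constant, and let $\log d\le\ell\le A\log d$. Cut the ring into $q$ blocks with lengths in $[\ell,2\ell]$, and write an index as $x=(x_1,\dots,x_q)$. Block numbers are cyclic, and $|s-t|$ is their cyclic distance.

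For each $t$, fix a deterministic *dictionary* of at most $\exp(A\log^2d)$ real functions of $(x_t,x_{t+1})$, all bounded by $d^A$. A *chain model* is a family
$$F_\vartheta(x)=\sum_{t=1}^qF_{t,\vartheta_t,\vartheta_{t+1}}(x_t,x_{t+1})$$
whose summands lie in the dictionaries, where each $\vartheta_t$ takes at most $\exp(A\log^2d)$ values.

Let $x,x'$ be independent uniform indices. Let $\nabla_te$ be $e(x)$ minus the value of $e$ after $x_t$ is replaced by $x'_t$. Define
$$\langle y\rangle_\sigma=\min\{1,|y|^2/\sigma^2\},\qquad V_\sigma(e)=\sum_t\mathbb E\langle\nabla_te\rangle_\sigma,\qquad \eta=\frac1{A\log d}.$$

Given data $(z_j)_{j\in\Omega}$, one round improves the current $\vartheta$ at a scale $\sigma$. It uses a small constant $\alpha=\alpha(\gamma)\le1$ and the frequencies $\omega=k\alpha/(\sigma d^{2A+3})$ for $1\le k\le d^{2A+3}$.

*1) Linearization.* A *candidate* is a parameter $\vartheta'$ together with an index $\bar x$. For $g=F_{\vartheta'}-F_\vartheta$, put
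$$g_t(x)=g(x_{\le t},\bar x_{>t})-g(x_{<t},\bar x_{\ge t}),\qquad v=\sum_t\mathbb E\langle g_t\rangle_\sigma .$$
Thus $\sum_tg_t=g-g(\bar x)$, and $g_t$ depends only on $x_{t-1},x_t,x_{t+1}$. Let $\bar g_t=\mathbb E[g_t1_{|g_t|\le\sigma}]$. For each $\omega$, set $Y_t=\omega(g_t-\bar g_t)$ and
$$u_t=(e^{iY_t}-1)\exp\Big(i\sum_{s<t,\ |s-t|\le4}Y_s\Big),\qquad u=1+\sum_tu_t,\qquad U=e^{i\sum_tY_t}. \tag{1}$$
Here $s<t$ refers to the order of $1,\dots,q$. When $v$ is small, the sum of local terms $u$ approximates $U$.

*2) Regression.* For each $\omega$, let $\mathcal A_t$ consist of the real and imaginary parts of $u_t$ over all candidates. Let $\mathcal K$ be the set of functions $\mu_0+\sum_t\sum_{\phi\in\mathcal A_t}\mu_{t,\phi}\phi$ with
$$|\mu_0|\le1,\qquad \sum_{\phi}|\mu_{t,\phi}|\le2\ \text{ for all }t,\qquad \sum_{t,\phi}|\mu_{t,\phi}|\,\|\phi\|_2^2\le4\eta. \tag{2}$$
Put $w_j=\exp(i\omega(z_j-F_\vartheta(j)))$. Fit its real and imaginary parts separately over $\mathcal K$, minimizing the sum of absolute errors on $\Omega$. Call the resulting complex function $\hat u$, and set $\tilde u=\hat u/\mathbb E\hat u$.

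*3) Update of $\vartheta$.* Replace $\vartheta$ by the parameter of a candidate that minimizes
$$J=v+\alpha^{-1}\operatorname{avg}_\omega V_\alpha(\tilde u-u). \tag{3}$$

> **Algorithm 1** Robust fitting of a chain model
>
> **Input:** a chain model, data $z$, a final scale $\sigma_*$.
> 1. Take any $\vartheta$. Double $\sigma_*$ until it reaches a value $\sigma\ge d^{A+2}$.
> 2. While $\sigma>\sigma_*$, perform 1)–3) and halve $\sigma$.
> 3. Return $\vartheta$.

**Lemma 1.** *Fix the dictionaries and $\sigma_*\in[d^{-A},1]$. If $m\ge C(A,n,\gamma)\,d\log^2d$, then with probability $1-O(d^{-3})$ over $\xi$ the following holds for all chain models, all data $z$, all $\vartheta^*$ and all $\theta\in\mathbb R$. If*
$$\sum_{j\ \mathrm{clean}}\min\{1,|z_j-\theta-F_{\vartheta^*}(j)|/\sigma_*\}\le\eta^2m, \tag{4}$$
*then Algorithm 1 returns $\vartheta$ with $V_{\sigma_*}(F_\vartheta-F_{\vartheta^*})\le\eta$.*

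### B. Algorithm for tensor rings

Let $\delta=d^{-A_0}$ for a large integer constant $A_0$. Let $\ell$ be the least integer with $\ell\ge\log d$ and $\lambda^\ell\le\delta^4$, where $\lambda<1$ comes from Lemma 3. The *grid* consists of the multiples of $\delta^4$ in $[-1/\delta,1/\delta]$. With $B_t$ the product of the slices of $H$ along block $t$, put
$$\tilde f_{t,j}(H)=\log\frac{\|B_tB_{t+1}\|}{\|B_t\|},\qquad \tilde f_j=\sum_t\tilde f_{t,j}.$$

The $t$th dictionary contains the functions $j\mapsto\tilde f_{t,j}(H)$ and $j\mapsto\mathrm D\tilde f_{t,j}(H)\Delta$, for all $H,\Delta$ with grid entries, clipped to $[-1/\delta,1/\delta]$. It has $\exp(O(\log^2d))$ elements. The constant $A$ is chosen large after $A_0$.

*1) Magnitudes.* Run Algorithm 1 with data $\log|\mathcal T(j)|$ and final scale $\delta^3$. The summands of the model are the clipped $\tilde f_{t,j}(H)$, and $\vartheta_t$ is the part of $H$ in block $t$. Call the fitted function $\hat F$.

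*2) Initial cores.* Draw a uniform index $o$. To *advance* a site is to add one to its letter, cyclically. Define square matrices $Q_k$ and $Q_{k,a}$ of size $r+1$, whose $(s,s')$ entries are tensor entries at the following indices.

- For $Q_k$: the index $o$ with sites $k-s$ and $k+s'-1$ advanced.
- For $Q_{k,a}$: the index $o$ with sites $k-s$ and $k+s'$ advanced, and letter $a$ at site $k$.

These indices, together with $o$, are the *queries* of $o$.

For each matrix, use $\exp\hat F$ for the magnitudes, and attach the signs that minimize the modulus of the determinant. Then negate rows and columns so that all $r\times r$ minors have the same sign. Call the results $\hat Q_k,\hat Q_{k,a}$. With $\circ$ marking the leading $r\times r$ block, set
$$H^0_k[a]=(\hat Q_k^\circ)^{-1}\hat Q_{k,a}^\circ,$$
rounded to the grid.

*3) Update of $H$.* Let $\epsilon_i=2^{-i}\delta^2$. Run Algorithm 1 with data $(\log|\mathcal T(j)|-f_j(H^i))/\epsilon_i$ and final scale $\delta$. The summands are now the clipped $\mathrm D\tilde f_{t,j}(H^0)\Delta$, where the parameter $\Delta$ has grid entries in $[-1,1]$. With the returned $\Delta$, set $H^{i+1}=H^i+\epsilon_i\Delta$.

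*4) Scale and signs.* Let $\varepsilon'=\varepsilon e^{-C'd^2}$ for a large constant $C'$. Stop after $i=\lceil 3\log(1/\varepsilon')\rceil$ updates. Put $\mathcal Y=e^{\hat\theta}\mathcal X_{H^i}$, where $\hat\theta$ is the median of $\log|\mathcal T(j)|-f_j(H^i)$ over $\Omega$.

In case (i), keep the observations with $\big||\mathcal T(j)/\mathcal Y(j)|-1\big|\le2\varepsilon'$. On these, solve $\chi(j)=\operatorname{sgn}(\mathcal T(j)\mathcal Y(j))$ for a sign pattern by elimination over $\mathbb F_2$. In case (ii), search for the sign pattern that satisfies the most of these equations on all of $\Omega$. Output the cores of $\chi\mathcal Y$.

> **Algorithm 2** Robust completion of a tensor ring
>
> **Input:** $\mathcal T$ on $\Omega$, an accuracy $\varepsilon$.
> 1. Perform 1).
> 2. Perform 2)–4) independently $\lceil C'\log d\rceil$ times.
> 3. Among Frobenius balls centered at an output, find the smallest that contains more than half of the outputs. Return its center.

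### C. Algorithmic complexity

We count real arithmetic operations, comparisons, roundings and evaluations of elementary functions. Each regression is a linear program of size $\exp(O(\log^2d))$ with bounded data, and an additive error $m/d$ in its value is harmless.

The objective (3) is a sum over $t$ of terms that involve only $(\vartheta'_s,\bar x_s)$ with $|s-t|\le10$. Each term is an average over $d^{O(1)}$ points. Dynamic programming around the cycle therefore minimizes (3) in time $\exp(O(\log^2d))$.

Algorithm 2 calls Algorithm 1 a total of $O((d^2+\log(1/\varepsilon))\log d)$ times. Distances between rings are computed from products of $r^2\times r^2$ matrices, and there are at most $2^{nd}$ sign patterns. This gives the times in Theorem 1.

## V. CONCLUSION

A randomly perturbed tensor ring with bounded mode sizes and rank can be recovered exactly from $O(d\log^2d)$ random entries, even if almost half of them are wrong. The result is theoretical, and no experiments are reported. We leave open whether polynomial time is possible at this sample size.

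## APPENDIX A
## PROOF OF THEOREM 1

In this appendix, $y\lesssim y'$ and $y=O^*(y')$ mean $\|y\|\le d^Cy'$. The word *near* means within distance $d^{-C}$ for a large enough $C$. These exponents depend only on $n,r,\kappa$, and not on $A_0$, $A$ or $\ell$. Hence $O^*(\delta)$ is smaller than any prescribed power of $1/d$ once $A_0$ is large. Since $m\le n^d$, the sampling hypothesis lets us assume that $d$ is large.

### A. Random products

**Lemma 2.** *Let $P$ be multilinear in $s$ disjoint groups of core entries, each of size at most $r^2$. Let $\|P\|$ be its maximum over unit vectors. For all $y\in\mathbb R$ and $\tau>0$,*
$$\mathbb P(|P-y|<\tau^s\|P\|)\le2\kappa rs\tau .$$

*Proof.* A linear form of norm $L$ in one group has a coefficient of modulus at least $L/r$, so its density is at most $\kappa r/L$. Start from maximizing unit vectors and replace them by the random groups one at a time. Except with probability $2\kappa r\tau$, a replacement leaves a value whose modulus is at least $\tau$ times the previous one. At the last step, measure the distance from $y$ instead. ∎

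**Lemma 3.** *There is $\lambda=\lambda(r,\kappa)\in(0,1)$ such that, for every index and arc,*
$$\mathbb E\big(\|\wedge^2G_I\|/\|G_I\|^2\big)^{1/2}\le r^2\lambda^{|I|/2}.$$

*Proof.* Assume $r\ge2$, as otherwise the left side is zero. For $B\in GL_2(\mathbb R)$, define a unitary operator on real $L^2(S^1)$, with normalized measure, by
$$(\pi(B)\varphi)(y)=|\det B|^{1/2}\|By\|^{-1}\varphi(By/\|By\|).$$
Then $\pi(B'B)=\pi(B)\pi(B')$ and $\langle\pi(B)1,1\rangle\ge|\det B|^{1/2}/\|B\|$.

We claim that, for fixed $R$, the Lebesgue measure of
$$\{B:\|B\|\le R,\ \|\pi(B)\varphi-\psi\|\le c\}$$
tends to zero with $c$, uniformly over unit vectors $\varphi,\psi$. Otherwise there are $c_i\to0$ and $\varphi_i,\psi_i$ for which the measures of these sets stay bounded below. Pass to a subsequence along which the probability measures $\varphi_i^2$ and $\psi_i^2$ converge weakly, to $\nu_1$ and $\nu_2$. The matrices lying in infinitely many of the sets have positive measure, and each of them maps $\nu_2$ to $\nu_1$. By Steinhaus's theorem the stabilizer of $\nu_2$ is then open, so it contains all matrices of positive determinant. This is impossible: rotations force $\nu_2$ to be uniform, and $\operatorname{diag}(2,1)$ does not preserve the uniform measure.

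Choose measurably an orthonormal $r\times2$ basis $O_\Pi$ for each plane $\Pi$. For a slice $M$ and a fixed plane $\Pi_0$, write $MO_{\Pi_0}=O_\Pi B$. Some $2\times2$ minor of $O_{\Pi_0}$ has modulus at least $1/r$, so $MO_{\Pi_0}$ has density at most $(r\kappa^2)^r$. By the linear Blaschke–Petkantschin formula [19], Lebesgue measure on $r\times2$ matrices is a constant times $|\det B|^{r-2}\,dB\,d\Pi$. Thus $(\Pi,B)$ has bounded density on $\|B\|\le R$.

Choose $R$ with $\mathbb P(\|B\|>R)\le1/4$. By the claim there is $c=c(r,\kappa)\in(0,1)$ such that, for all measurable choices of unit vectors $\varphi_\Pi,\psi_\Pi$, we have $\|\pi(B)\varphi_\Pi-\psi_\Pi\|>c$ with probability at least $1/2$. Hence $\mathbb E\langle\pi(B)\varphi_\Pi,\psi_\Pi\rangle\le1-c^2/4$. Taking the supremum over these choices gives
$$\mathbb E\,\big\|\mathbb E[\pi(B)\mid\Pi]\big\|_{\rm op}\le1-c^2/4=:\lambda^{1/2}.$$

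Now apply the factors of $G_I$ successively to a coordinate plane. Given the resulting sequence of planes, the $2\times2$ factors are independent, and the law of each depends only on its two planes. Their product $B$ therefore satisfies $\mathbb E\langle\pi(B)1,1\rangle\le\lambda^{|I|/2}$. Finally, $\|B\|\le\|G_I\|$, and $|\det B|$ is the norm of one column of $\wedge^2G_I$. Sum over the columns. ∎

### B. Regular and good indices

An index $j$ is *$K$-regular for $H$* if the following hold for all sites $k$, all arcs $I$, and all arcs $I'$ that directly follow $I$ with $|I|+|I'|\le d$.

- (R1) $K^{-1}\le\|H_k[j_k]\|\le K$ and $\|H_I\|\|H_{I'}\|\le K\|H_IH_{I'}\|$.
- (R2) $\|H_I\|\le K|[H_I]|$, and $\|H_I\|\le K|\mathcal X_H(j)|$ if $|I|=d$.
- (R3) $\|\wedge^2H_I\|\le K\lambda^{|I|}\|H_I\|^2$.

Given $o$, define an $(r+1)\times r$ matrix $L_k$ whose row $s$ is $e_1^TPM/[P]$. Here $M$ is the product over sites $k-r-1,\dots,k-1$ with site $k-s$ advanced, and $P$ is the product over the preceding $\ell$ sites.

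Similarly, column $s$ of the $r\times(r+1)$ matrix $R_k$ is $MP'e_1/[P']$. Here $M$ runs over $k,\dots,k+r$ with site $k+s-1$ advanced, and $P'$ runs over the following $\ell$ sites.

Call $o$ *good* if the following hold for the cores $G$.

- (G1) All queries of $o$ are $K$-regular.
- (G2) All $r\times r$ minors of all $L_k$, $R_k$ and $G_k[a]$ have modulus at least $1/K$.
- (G3) If $Z$ is $L_kR_k$ or $L_kG_k[a]R_{k+1}$, and $\Sigma$ is a $\pm1$ matrix of rank greater than one, then the entrywise product satisfies $|\det(\Sigma\odot Z)|\ge1/K$.

**Lemma 4.** *For some $K=d^C$, each fixed $o$ is good with probability at least $1-d^{-4}$.*

*Proof.* There are $O(d^4)$ conditions, so it suffices to show that each fails with probability $O(K^{-c})$. The norm of a slice has a polynomially decaying tail. So does the norm of its inverse, by Lemma 2 applied to its determinant as a function of the rows. Condition (R3) follows from Lemma 3 and Markov's inequality.

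For (R1), write $G_I=PM$ with $M$ the last slice. Given $P$ and $G_{I'}$, there are unit vectors $y,y'$ for which $M\mapsto y^TPMG_{I'}y'$ has norm at least $\|P\|\|G_{I'}\|/r$. Apply Lemma 2 and $\|G_I\|\le\|P\|\|M\|$.

For (R2), write $G_I=MPM'$ with $M,M'$ the end slices. Then $[G_I]$ is bilinear in $M,M'$ with norm at least $\|P\|/r$, and the trace is linear in $M$ with norm $\|PM'\|$. Apply Lemma 2 again. Arcs of length one are immediate.

For (G3) and the minors of $L_k,R_k$, condition on everything except the advanced slices involved. Each row of $L_k$ is linear in its own advanced slice, and so is each column of the right factor. The determinants are therefore multilinear in at most $2r+2$ independent slices.

Suppose the other slices within distance $r+1$ of $k$ that occur in the determinant have norms and inverse norms at most $K_1$. Since $\|e_1^TP/[P]\|\ge1$, each row can be made equal to any bounded vector by an advanced slice of norm $O(K_1^C)$. The same holds for columns. Thus a given minor of $L_k$ or $R_k$ can be made equal to $1$, and $Z$ can be made any fixed matrix of rank $r$.

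Choose $Z$ to be all ones on a nonsingular $2\times2$ submatrix of $\Sigma$, an identity on the complementary rows and columns, and zero elsewhere. It has rank $r$, and $|\det(\Sigma\odot Z)|=2$. So all these multilinear forms have norm at least $cK_1^{-C}$. Take $K_1$ to be a small power of $K$ and apply Lemma 2. ∎

Fix this $K$. From now on, *regular* means $K$-regular for $G$.

**Lemma 5.** *If $j$ is regular and the complex cores $H$ are near $G$, then $\|H_I-G_I\|\lesssim\|H-G\|\,\|G_I\|$ for all arcs, and $j$ is $2K$-regular for $H$.*

*Proof.* Let $\epsilon=\|H-G\|$ and expand the product. A term with $s$ perturbed sites has at most $s+1$ unperturbed pieces. By (R1), the product of their norms is at most $K^{3s}\|G_I\|$. Hence
$$\|H_I-G_I\|\le\big((1+K^3\epsilon)^d-1\big)\|G_I\|.$$
The map $\wedge^2$ is multiplicative and changes by at most $3K\epsilon$ on each slice. The same expansion, with (R3) on the pieces, gives
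$$\|\wedge^2H_I\|\le K\lambda^{|I|}\|G_I\|^2(1+3K^8\epsilon/\lambda)^d .$$
Both assertions follow when $\epsilon$ is a sufficiently small power of $1/d$. ∎

### C. Cutting the ring

Let $j$ and $H$ be as in Lemma 5. For a product $B$ along an arc of length at least $\ell$, put $\tilde B=Be_1e_1^TB/[B]$. The nonzero entries of $[B](B-\tilde B)$ are distinct $2\times2$ minors of $B$, so
$$\|B-\tilde B\|\lesssim\lambda^\ell\|B\|\le\delta^4\|B\|. \tag{5}$$
Replacing $B$ by $\tilde B$ gives
$$\operatorname{tr}(BM)=\frac{[BMB]}{[B]}(1+O^*(\delta^4)),\qquad [MBM']=\frac{[MB][BM']}{[B]}(1+O^*(\delta^4)). \tag{6}$$
In the first formula $BM$ runs once around the ring. In the second, $MB$ and $BM'$ are products along arcs. The errors are relative because (R1) and (R2) give $\|B\|\|M\|\lesssim|\operatorname{tr}(BM)|$ and $\|M\|\|B\|\|M'\|\lesssim|[MB][BM']/[B]|$.

Call a gauge transformation *moderate* if all $c_k^{\pm1}$ and $E_k^{\pm1}$ are $O^*(1)$.

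**Lemma 6.** *Let $\Phi$ be moderate and $j$ regular. Near $\Phi(G)$, the functions $f_j$ and $\tilde f_{t,j}$ and their first two derivatives are $O^*(1)$, and*
$$|f_j-\tilde f_j|+\|\mathrm Df_j-\mathrm D\tilde f_j\|\lesssim\delta^4 .$$

*Proof.* First take complex $H$ near $G$. Apply the first formula of (6) to $B_1$, and then the second to $B_2,\dots,B_q$. Since $\prod_t[B_tB_{t+1}]/[B_t]=\operatorname{tr}(\tilde B_1\cdots\tilde B_q)$, we obtain
$$\mathcal X_H(j)=\operatorname{tr}(\tilde B_1\cdots\tilde B_q)(1+O^*(\delta^4)).$$
Apply $\Phi$, transforming $\tilde B_t$ in the same way as $B_t$. This formula, (5), (R1) and the norm bound of Lemma 5 persist up to factors $O^*(1)$.

Let $\nu(B)=\operatorname{tr}(B^TB)$, which is holomorphic and equals $\|B\|^2$ for real $B$. For complex $H$ near $\Phi(G)$, each of $\mathcal X_H(j)$, $\nu(B_t)$ and $\nu(B_tB_{t+1})$ has relative distance at most $1/2$ from its value at $\Phi(G)$. So they have holomorphic logarithms, which are $O^*(1)$. Rank-one matrices satisfy
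$$\operatorname{tr}(\tilde B_1\cdots\tilde B_q)^2=\prod_t\nu(\tilde B_t\tilde B_{t+1})/\nu(\tilde B_t).$$
By (5) and (R1), removing the tildes on the right costs a factor $1+O^*(\delta^4)$. Take logarithms and apply Cauchy's estimates on a ball of half the radius. ∎

Now let $o$ be good and let the complex cores $H$ be near $G$. Write the ring at a query as $PMP'M'$, where $M$ covers sites $k-r-1,\dots,k+r$ for $Q_k$, and one further site for $Q_{k,a}$. The products $P,P'$ have length $\ell$. Applying (6) to $P$ and then to $P'$ shows that the entry equals $[P'M'P]\,[PMP']/([P][P'])$ up to relative error $O^*(\delta^4)$. Therefore, with this relative error in each entry,
$$Q_k\approx\rho_kL_kR_k,\qquad Q_{k,a}\approx\rho'_kL_kH_k[a]R_{k+1}. \tag{7}$$
The scalars $\rho_k,\rho_k'$ are the $(1,1)$ entries of products along two arcs of $o$ that differ by one site. So $(\rho'_k/\rho_k)^{\pm1}=O^*(1)$.

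**Lemma 7.** *Let $o$ be good, let $\Phi$ be moderate, and let the real cores $H,H'$ be near $\Phi(G)$. Suppose that $|f_j(H)-f_j(H')-\tau|\le\epsilon\le d^{-C}$ at all queries of $o$, for some $\tau$. Then some gauge transform $H''$ of $H'$ satisfies*
$$\|H-H''\|\lesssim\epsilon+\delta^4\|H-H'\|.$$

*Proof.* By applying $\Phi^{-1}$ we may assume that $\Phi$ is the identity. Near $G$, the matrices $L_k,R_k$ are holomorphic and $O^*(1)$. By (G2) and Cauchy's estimate, their leading blocks have inverses of size $O^*(1)$. Define
$$\Psi(H)_k[a]=(Q_k^\circ)^{-1}Q_{k,a}^\circ,\qquad \Gamma(H)_k[a]=\frac{\rho'_k}{\rho_k}(R_k^\circ)^{-1}H_k[a]R_{k+1}^\circ .$$
By (7), $\Psi-\Gamma=O^*(\delta^4)$ on a complex ball. On the ball of half the radius, it is therefore Lipschitz with constant $O^*(\delta^4)$.

The query entries of $H$ and $H'$ have the same signs by Lemma 5. Also, $\Psi$ ignores a common factor in these entries. Hence $\|\Psi(H)-\Psi(H')\|\lesssim\epsilon$, and so
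$$\|\Gamma(H)-\Gamma(H')\|\lesssim\epsilon+\delta^4\|H-H'\|.$$
Finally, $\Gamma(H)=\Phi_H(H)$ for a moderate gauge transformation $\Phi_H$. Take $H''=\Phi_H^{-1}\Phi_{H'}(H')$. ∎

**Lemma 8.** *If $V_\sigma(e)\le\eta$, then for at least $4/5$ of the indices $o$ we have $|e(j)-e(o)|\le6\sigma$ at all queries $j$ of $o$.*

*Proof.* Each query is reached from $o$ by at most three cyclic shifts of single letters. List these steps by their sites and shift amounts. Only $O(\ell)$ of them occur in any one block.

A step in block $t$ joins two uniform indices that differ only in that block. Compare both with the index obtained by resampling the block. This shows that the step changes $e$ by more than $2\sigma$ with probability at most $2\mathbb P(|\nabla_te|>\sigma)$. The total failure probability is $O(\ell\eta)$, which is at most $1/5$ for large $A$. ∎

### D. Completion of the proof

With probability $1-O(d^{-3})$, all of the following hold.

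- (a) $|\Omega|\le2m$, and at most $N/d$ indices and $m/d$ observed indices are not good. This follows from Chernoff's bound, Lemma 4 and Markov's inequality.
- (b) The conclusion of Lemma 1 holds for both final scales.
- (c) For all $j$, $e^{-Cd^2}\le|\mathcal X(j)|\le e^{Cd^2}$. In case (i), also $|\mathcal S(j)+2\mathcal X(j)|\ge e^{-Cd^2}$. The upper bound holds because the existence of a good index bounds every slice by $K$. The lower bounds follow from Lemma 2 with $s=d$ and $\tau=n^{-2d}$.
- (d) For any two sign patterns that differ as functions, the sum of $\xi_j$ over their disagreement set is positive. Indeed, this set has at least $N/n$ elements, and $\mathbb Ee^{-\beta\xi_j/2}\le e^{-p\beta^2/4}$. So the failure probability is at most $2^{nd}e^{-m\beta^2/(4n)}$.

We work on this event.

*Magnitudes.* Let $\vartheta^*$ be $G$ rounded to the grid. At regular indices, Lemma 6 shows that clipping is inactive and that $F_{\vartheta^*}(j)=f_j(G)+O^*(\delta^4)$. By (a), the left side of (4) is at most $3m/d\le\eta^2m$. Lemmas 1 and 8 then show that, with probability at least $3/4$, the index $o$ is good and
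$$\hat F(j)=f_j(G)+\tau+O^*(\delta^3)$$
at all its queries, with a common $\tau$. We prove that every such run succeeds.

*Initial cores.* By (7), each matrix of estimated magnitudes is a positive multiple of $|Z|+O^*(\delta^3)$, with $Z$ as in (G3) and the modulus taken entrywise. Since $Z$ has rank $r$, we have $\det(\Sigma\odot Z)=0$ when $\Sigma$ has rank one. By (G3), the minimizing signs therefore give a multiple of $\Sigma_1Z\Sigma_2+O^*(\delta^3)$, with diagonal sign matrices $\Sigma_1,\Sigma_2$. By (G2), the error does not affect the signs of the $r\times r$ minors.

Write $Z=LMR$, where $M$ is a slice or the identity. The minors of $\Sigma_1Z\Sigma_2$ have a common sign exactly when those of $\Sigma_1L$ do and those of $R\Sigma_2$ do. The minor of $L$ that omits row $s$ is multiplied by $(\Sigma_1)_{ss}\det\Sigma_1$. So the requirement can be met, and it determines $\Sigma_1$ from $L$ alone, up to an overall sign. Likewise it determines $\Sigma_2$ from $R$.

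Let $E_k$ be the leading block of $R_k$ with these column signs. The left factors cancel in the formula for $H^0$, giving
$$H^0_k[a]=\pm|\rho'_k/\rho_k|\,E_k^{-1}G_k[a]E_{k+1}+O^*(\delta^3).$$
Thus $\|H^0-\Phi(G)\|\le\epsilon_0$ for a moderate $\Phi$.

*Updates.* We show by induction that $\|H^i-\bar H^i\|\le\epsilon_i$ for some gauge transform $\bar H^i$ of $G$. The steps have length $O^*(\epsilon_i)$, so $H^i$, $H^{i+1}$ and $\bar H^i$ all lie within $O^*(\delta^2)$ of $\Phi(G)$. For such cores $H,H'$ and regular $j$, Lemma 6 gives
$$f_j(H)-f_j(H')=\mathrm D\tilde f_j(H^0)(H-H')+O^*(\delta^2\|H-H'\|), \tag{8}$$
and clipping is again inactive.

Let $\Delta^*$ be $(\bar H^i-H^i)/\epsilon_i$ rounded to the grid. At clean indices, $\log|\mathcal T(j)|-f_j(\bar H^i)$ is constant. By (8), the data at clean regular indices equal a constant plus $F_{\Delta^*}(j)+O^*(\delta^2)$. Hence (4) holds at scale $\delta$.

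By Lemmas 1 and 8 and (a), there is a good index on whose queries $F_\Delta-F_{\Delta^*}$ is constant up to $6\delta$. By (8), $f_j(H^{i+1})-f_j(\bar H^i)$ is constant up to $O^*(\delta\epsilon_i)$ on those queries. Lemma 7 gives a gauge transform $\bar H^{i+1}$ with
$$\|H^{i+1}-\bar H^{i+1}\|=O^*(\delta\epsilon_i)\le\epsilon_{i+1}.$$

*Scale and signs.* We have $\mathcal X_{\bar H^i}=c\chi\mathcal X$ for a sign pattern $\chi$ and some $c>0$. Comparison with $\Phi(G)$ at a regular index gives $c\ge d^{-Cd}$. Also $|\mathcal X_{H^i}(j)-\mathcal X_{\bar H^i}(j)|\le d^{Cd}\epsilon_i$ for all $j$. By (c), the relative error is at most $e^{Cd^2}\epsilon_i$ at every index.

Clean observations form a majority, by (d) applied to $\chi$ and $-\chi$. So the median estimates $-\log c$, and at termination $|\mathcal Y-\chi\mathcal X|\le\varepsilon'|\mathcal X|$ entrywise.

In case (ii), property (d) says that $\chi$ satisfies strictly more equations than any other pattern. In case (i), every clean observation is kept. Every kept observation is within relative distance $O(\varepsilon')$ of $\pm\mathcal X(j)$, and (c) excludes the minus sign. So $\chi$ solves the linear system, and by (d) no other pattern does.

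*Majority.* Except with probability $d^{-3}$, more than half of the runs succeed. The selected ball then has radius at most $2\varepsilon'\|\mathcal X\|$ and contains a successful output. Its center is within $3\varepsilon'\|\mathcal X\|$ of $\mathcal X$. By (c), this is at most $\varepsilon\min_j|\mathcal X(j)|$. ∎

## APPENDIX B
## PROOF OF LEMMA 1

Here $c,C$ depend at most on $\gamma$, and in particular not on $\alpha$. We take $d$ large enough that $\eta\le\alpha^4$. We often use $\langle y+y'\rangle_\sigma\le2\langle y\rangle_\sigma+2\langle y'\rangle_\sigma$ and $\langle y\rangle_\sigma\le|y|/\sigma$.

### A. Additive functions

Call a function *additive* if it is a sum over $t$ of functions of the blocks $x_s$ with $|s-t|\le5$. The functions $F_\vartheta$, $u$ and $\tilde u$ are additive. For any function $e$, put
$$W_\sigma(e)=\mathbb E\langle e(x)-e(x')\rangle_\sigma.$$

**Lemma 9.** *For additive $e$, we have $W_\sigma(e)\le CV_\sigma(e)$. If $W_\sigma(e)\le c$, then also $V_\sigma(e)\le CW_\sigma(e)$.*

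*Proof.* We may take $e$ real and $\sigma=1$. Change $x'$ into $x$ one block at a time. The $t$th increment is symmetric and is distributed as $\nabla_te$. Increments more than $20$ apart are independent. Truncating them at $1$ and bounding the variance of the truncated sum gives $W_1\le41V_1$.

Conversely, let $\Lambda$ be a set of blocks at mutual distances above $20$. Resampling all of them changes $e$ by $S=\sum_{t\in\Lambda}\nabla_te$, a sum of independent symmetric terms. Comparison with an independent index gives $\mathbb E\langle S\rangle_1\le4W_1$.

Each $\nabla_te$ is a difference of conditionally independent copies of one variable, so its characteristic function is nonnegative. Hence, for $0\le\tau\le1$,
$$1-8W_1\le\mathbb E\cos\tau S\le\exp\Big(-\sum_{t\in\Lambda}\mathbb E(1-\cos\tau\nabla_te)\Big).$$
If $W_1\le1/16$, the last sum is at most $16W_1$. Integrate over $\tau$, using $1-\sin y/y\ge c\langle y\rangle_1$. Then cover all blocks by $41$ such sets. ∎

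**Lemma 10.** *For a candidate with $v\le1$, and every frequency,*
$$\|U-u\|_1\le C(\alpha^2v+v^{3/2}),\qquad \sum_t\|u_t\|_2^2\le4v,\qquad |\mathbb Eu-1|+\mathbb E\langle U-1\rangle_\alpha\le Cv .$$

*Proof.* Call $t$ *large* if $|g_t|>\sigma$. Put
$$Y'_t=\omega(g_t1_{|g_t|\le\sigma}-\bar g_t),\qquad v_t=1_{t\text{ large}}+(Y'_t/\alpha)^2 .$$
Then $\sum_t\mathbb Ev_t\le v$, the variable $Y'_t$ is centered, and $Y_t=Y'_t$ unless $t$ is large. Moreover, $g_t$ is independent of $(g_s)_{|s-t|>2}$. So the sum of $Y'_t$ over any fixed set of blocks has second moment at most $5\alpha^2v$.

From (1),
$$|u_t|^2\le4v_t,\qquad |u_t-iY'_t|\le C\sum_{|s-t|\le4}v_s. \tag{9}$$
If no block is large, the second bound improves by a factor $\alpha^2$, and $|U-1|\le|\sum_tY'_t|$. These facts prove the last two assertions. They also show that, when no block is large,
$$|U-u|\le\tfrac12\Big(\sum_tY_t'\Big)^2+C\alpha^2\sum_tv_t.$$
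This event contributes at most $C\alpha^2v$ to $\|U-u\|_1$.

Now fix $t$, and call $s$ *far* if $|s-t|>2$. If all far $Y_s$ are set to zero, the sum in (1) telescopes and $U=u$. We estimate the effect of restoring them.

- The value of $U$ changes by at most $|\sum_{\rm far}Y'_s|+2\sum_{\rm far}v_s$.
- For $|s-t|>6$, the term $u_s$ involves only far variables and obeys (9).
- Each remaining $u_s$ is a bounded Lipschitz function of the variables within distance $10$ of $t$.

Since $\min\{1,|Y_s|\}$ and $|Y'_s|$ are at most $v_s^{1/2}$, it follows that
$$|U-u|\le C\Big(\Big|\sum_{\rm far}Y'_s\Big|+\sum_{\rm far}v_s+\sum_{2<|s-t|\le10}v_s^{1/2}\Big).$$
The right side is independent of $g_t$ and has mean at most $C\sqrt v$. Multiply by the indicator that $t$ is large, take expectations, and sum over $t$. This bounds the remaining contribution by $Cv^{3/2}$. ∎

### B. The sampling event

Each $u_t$ is determined by $\sigma$, $\omega$, and a bounded number of dictionary elements and blocks of $\bar x$. So over all models and rounds, its real and imaginary parts range over a deterministic set $\bar{\mathcal A}_t$ of size at most $e^h$, where $h=C(A,n)\log^2d$. Likewise there are at most $e^{qh}$ pairs $(U,u)$. Define $\bar{\mathcal K}$ by (2), using the sets $\bar{\mathcal A}_t$.

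We claim that, with probability $1-O(d^{-3})$,
$$\sum_j\xi_j|e(j)|\ge m\beta\|e\|_1-\alpha^2\eta m\quad\text{for all }e\in2\bar{\mathcal K}, \tag{10}$$
$$\sum_{j\in\Omega}|U(j)-u(j)|\le C\alpha^2\eta m\quad\text{for all candidates with }v\le\eta. \tag{11}$$

Let $S(\phi)=\sum_{j\in\Omega}\pm\phi(j)$, with independent uniform signs. For $|\phi|\le2$ and $0<\tau\le1/2$, we have $\mathbb Ee^{\tau S(\phi)}\le\exp(\tau^2m\|\phi\|_2^2)$. Therefore
$$\mathbb P\big(|S(\phi)|>\tau m\|\phi\|_2^2+y/\tau\big)\le2e^{-y}.$$
Take $k=\lceil3\log d\rceil$. By a union bound, $\max_{\phi\in\bar{\mathcal A}_t}(|S(\phi)|-\tau m\|\phi\|_2^2)_+$ has $L^k$ norm at most $Ch/\tau$. From (2) and Minkowski's inequality,
$$\Big\|\sup_{e\in2\bar{\mathcal K}}|S(e)|\Big\|_{L^k}\le C\big(\tau m\eta+qh/\tau+\sqrt{mk}\big). \tag{12}$$

Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. By symmetrization and the contraction principle [20, Lemma 6.3 and Theorem 4.12], the largest deviation of $\sum_j\xi_j\psi(e(j))$ from its mean over $e\in2\bar{\mathcal K}$ has $L^k$ norm at most a constant times (12). The same holds with $|\xi_j|$ in place of $\xi_j$.

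Choose $\tau=c\alpha^2$. Since $qh/\eta=O(d\log^2d)$, the sampling hypothesis makes (12) a small multiple of $\alpha^2\eta m$. By Markov's inequality, each of these deviations is at most $\alpha^2\eta m$ with probability $1-d^{-3}$. The choice $\psi(y)=|y|$ gives (10).

For (11), take $\psi(y)=(|y|-2)_+$. Since $|U|=1$,
$$|U-u|\le\min\{|U-u|,6\}+\psi(\operatorname{Re}u)+\psi(\operatorname{Im}u),$$
and each term on the right is at most $|U-u|$. The deviation bound handles the last two terms, because $\operatorname{Re}u$ and $\operatorname{Im}u$ lie in $\bar{\mathcal K}$. For the first term, any function $0\le\phi\le6$ satisfies
$$\mathbb P\Big(\sum_{j\in\Omega}\phi(j)>2m\|\phi\|_1+6y\Big)\le e^{-y}.$$
Take $y=2qh$ and a union bound over the pairs $(U,u)$. Lemma 10 now gives (11).

### C. One round

Assume (4), (10), (11) and $V_\sigma(F_{\vartheta^*}-F_\vartheta)\le\eta$, where $\sigma\ge\sigma_*$. We show that the round reduces this last quantity to at most $\eta/4$.

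*A correct candidate.* For $\vartheta'=\vartheta^*$, the average of $v$ over $\bar x$ equals $V_\sigma(F_{\vartheta^*}-F_\vartheta)$. So some such candidate has $v\le\eta$. Denote its functions by $u^*,U^*$.

*The regression.* Fix $\omega$. For some constant $\zeta$ of modulus one,
$$\exp\big(i\omega(\theta+F_{\vartheta^*}-F_\vartheta)\big)=\zeta U^*.$$
By (4) and (11), $\sum_{\rm clean}|w_j-\zeta u^*(j)|\le C\alpha^2\eta m$.

The real and imaginary parts of $\zeta u^*$ lie in $\mathcal K$ by Lemma 10. Let $e$ be the real or the imaginary part of $\hat u-\zeta u^*$. Passing from $\zeta u^*$ to $\hat u$ changes the corresponding loss by at least $|e(j)|-2|w_j-\zeta u^*(j)|$ at a clean index, and by at least $-|e(j)|$ at a corrupted one. Optimality gives $\sum_j\xi_j|e(j)|\le C\alpha^2\eta m$. By (10),
$$\|\hat u-\zeta u^*\|_1\le C\alpha^2\eta .$$

Lemma 10 gives $|\mathbb E\hat u-\zeta|\le C\eta$. It also gives $\|u^*-\mathbb Eu^*\|_2\le C\sqrt\eta$, because terms more than $10$ apart are independent. Hence
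$$\|(\tilde u-1)-(u^*-\mathbb Eu^*)\|_1\le C(\alpha^2\eta+\eta^{3/2})\le C\alpha^2\eta.$$
So $W_\alpha(\tilde u-u^*)\le C\alpha\eta$, and Lemma 9 gives $V_\alpha(\tilde u-u^*)\le C\alpha\eta$. The correct candidate thus has $J\le C\eta$.

*The selected candidate.* The minimizer also has $J\le C\eta$. Therefore its $v$ is at most $C\eta$, and $\operatorname{avg}_\omega V_\alpha(u-u^*)\le C\alpha\eta$. Put $e=U-U^*$ and $W=W_\alpha(e)$. Lemmas 9 and 10 give
$$\operatorname{avg}_\omega W\le C\alpha\eta.$$
For each single $\omega$, Lemma 10 also gives $W\le C\eta$ and $|\mathbb Ee|\le C\eta$.

Some value $e_0$ of $e$ satisfies $\mathbb E\langle e-e_0\rangle_\alpha\le W$. Since $|e|\le2$, we have $|e_0-\mathbb Ee|\le\alpha\sqrt W+4W$. Consequently $\mathbb E\langle e\rangle_\alpha\le C(W+\eta^2/\alpha^2)$, and
$$\operatorname{avg}_\omega\mathbb E\langle U-U^*\rangle_\alpha\le C\alpha\eta. \tag{13}$$

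*Removing the frequencies.* We have $|U-U^*|=|e^{i\omega y}-1|$, where $y$ equals $F_{\vartheta'}-F_{\vartheta^*}$ plus a constant independent of $\omega$, and $|y|\le32d^{A+1}$.

If $\omega$ were uniform on $[0,\alpha/\sigma]$, the mean of $\langle e^{i\omega y}-1\rangle_\alpha$ would be at least $c\langle y\rangle_\sigma$. For $\alpha|y|/\sigma\le\pi$, this follows from $|e^{i\omega y}-1|\ge2\omega|y|/\pi$. Otherwise, $|e^{i\omega y}-1|\ge1$ on a fixed fraction of the interval. Using the finite set of frequencies changes the mean by at most $2|y|/(\sigma d^{2A+3})=O(d^{-2})$.

So (13) gives $\mathbb E\langle y\rangle_\sigma\le C\alpha\eta$, and Lemma 9 gives
$$V_\sigma(F_{\vartheta'}-F_{\vartheta^*})\le C\alpha\eta\le\eta/4$$
once $\alpha$ is small enough.

At the initial scale, $V_\sigma(F_{\vartheta^*}-F_\vartheta)\le64q/d^4\le\eta$. Since $V_{\sigma/2}\le4V_\sigma$, the bound $\eta$ is preserved through every round, down to $\sigma_*$. ∎
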